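# The limiting normal cone to the complementarity set of the obstacle problem

Claude

*Autonomous unpublished manuscript*

We compute the limiting normal cone to the complementarity set in $H_0^1(\Omega)\times H^{-1}(\Omega)$ at each of its points, for every bounded open set $\Omega\subset\mathbb R^d$ with $d\ge2$. A pair $(\nu,w)$ is a limiting normal if and only if it satisfies the conditions of weak stationarity and the product $w\nu$ is a finite measure. Unless strict complementarity holds, the cone is neither closed nor convex, and it is dense but of first category in the Clarke normal cone. An order-theoretic version of the formula holds in every coercive regular Dirichlet space which embeds compactly into $L^2$ and in which points have capacity zero. In this generality, we also determine the least energy of a sequence of Fréchet normals which generates a given limiting normal.

**Keywords:** capacity, complementarity set, Dirichlet space, limiting normal cone, obstacle problem, weak sequential closure

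**MSC:** 49J53, 49J40, 31C25, 90C33

## 1 Introduction

The obstacle problem enters optimal control through the complementarity set

$$\mathbb K:=\{(y,\lambda)\in V\times V^\star\mid y\ge0,\ \lambda\le0,\ \langle\lambda,y\rangle=0\},\tag{1}$$

where $V=H_0^1(\Omega)$ for a bounded open set $\Omega\subset\mathbb R^d$. Variational analysis yields optimality conditions in terms of the limiting normal cone $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$, see Outrata et al. [2011], Hintermüller et al. [2014]. To interpret these conditions, one has to know this cone.

For $d=1$, the cone is well understood and leads to M-stationarity, see Jarušek and Outrata [2007], Wachsmuth [2016], Harder and Wachsmuth [2018a]. In every dimension, it lies in the subspace $\mathbb W$ associated with weak stationarity. This space consists of the pairs $(\nu,w)\in V^\star\times V$ for which $\nu$ vanishes on $\{\bar y>0\}$ and $w$ vanishes $\bar\lambda$-almost everywhere. For $d\ge2$, Harder and Wachsmuth [2018a] used homogenization to show that the cone contains all elements of $\mathbb W$ whose first component belongs to a suitable Lebesgue space. Hence, it is large, see also the discussion in Harder and Wachsmuth [2021]. To our knowledge, its exact form has remained unknown. In particular, it was not known whether it equals $\mathbb W$, as it does in nonatomic $L^2$-spaces, see Mehlitz and Wachsmuth [2018].

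We show in Theorem 5.6 that, for $d\ge2$ and all $(\bar y,\bar\lambda)\in\mathbb K$,

$$\mathcal N_{\mathbb K}(\bar y,\bar\lambda)=\{(\nu,w)\in\mathbb W\mid w\nu\text{ is a finite measure on }\Omega\}.\tag{2}$$

Thus, the limiting normal cone adds one integrability condition to weak stationarity, and no sign condition. It equals $\mathbb W$ only under strict complementarity. At all other points, it is a dense, nonconvex subset of first category.

The form of the answer is suggested by Mehlitz and Wachsmuth [2017]. For decomposable sets in nonatomic Lebesgue spaces, they identified the weak sequential closure with the domain of a relaxed power of the norm, and they observed that this domain can fail to be closed. For the normals to the complementarity set in $L^2$ at the origin, their functional evaluates to

$$\|\nu\|^2+\|w\|^2+2\int_\Omega\big(w^-|\nu|+w^+\nu^+\big).$$

The last integral is always finite in $L^2$, but it can be infinite on $H^{-1}\times H_0^1$. Although $\mathbb K$ is not decomposable, the same expression turns out to be the relaxed energy in $H^{-1}\times H_0^1$ for $d\ge2$, once the integral is read as the support function of an order interval. We prove this in all coercive regular Dirichlet spaces with compact embedding into $L^2$ whose points have capacity zero, see Theorem 5.4. This includes $H^s$ for $0<s\le1$, $2s\le d$, and the trace space of the Signorini problem. Vector-valued and higher-order problems are not covered.

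As in Harder and Wachsmuth [2018a], we generate limiting normals by many small holes. This mechanism is known from Cioranescu and Murat [1997], Dal Maso and Mosco [1987], and, for random holes, Papanicolaou and Varadhan [1980]. Rauls and Wachsmuth [2020] applied it to generalized derivatives of the solution operator. We do not use any result from homogenization. A separation argument supplies the holes and their weights, and we sample them at random, in the spirit of Maurey's empirical method, see Pisier [1981].

Section 2 collects notation and facts from potential theory. In Section 3, we compute the weak sequential closure of a cone of M-stationary pairs when points have capacity zero, and we decide when it is closed. Section 4 treats the simpler case of a compact embedding into the continuous functions. The normal cones to $\mathbb K$ are computed in Section 5.

## 2 Notation

### Basic notation and normal cones

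We write $u\wedge v:=\min(u,v)$, $u\vee v:=\max(u,v)$, and $u^\pm:=(\pm u)\vee0$. The closure of a set $A$ is $\operatorname{cl}A$, and $\operatorname{cl}_w^{\rm seq}A$ is the set of weak limits of sequences from $A$. The polar cone of $A$ is $A^\circ$.

Let $A$ be a closed subset of a Hilbert space and let $\bar x\in A$. The Fréchet normal cone $\widehat{\mathcal N}_A(\bar x)$ is the polar of the set of all weak limits of quotients $(x_n-\bar x)/t_n$ with $x_n\in A$ and $t_n\searrow0$. We say that a sequence $\{\eta_n\}$ *generates* $\eta$ if $\eta_n\rightharpoonup\eta$ and $\eta_n\in\widehat{\mathcal N}_A(x_n)$ for some $x_n\in A$ with $x_n\to\bar x$. The limiting normal cone $\mathcal N_A(\bar x)$ consists of all $\eta$ which possess a generating sequence. Requiring $\eta_n\to\eta$ defines the strong limiting normal cone $\mathcal N^S_A(\bar x)$. The Clarke normal cone $\mathcal N_A^C(\bar x)$ is the closed convex hull of $\mathcal N_A(\bar x)$, see Mordukhovich [2006].

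### Dirichlet spaces

The following assumption is in force throughout.

**Assumption 2.1.** *The space $\Omega$ is a locally compact, separable metric space with a Radon measure $\mathfrak m$ of full support, and $(\mathcal E,V)$ is a regular symmetric Dirichlet form on $L^2(\mathfrak m)$. The form $\mathcal E$ is an inner product which makes $V$ a Hilbert space, and the embedding $V\hookrightarrow L^2(\mathfrak m)$ is compact.*

We denote the norms of $V$ and $V^\star$ by $\|\cdot\|$, their positive cones by $V_+$ and $V^\star_+$, and order intervals by $[a,b]:=\{z\in V\mid a\le z\le b\}$. We use the following facts, see [Fukushima et al., 2011, Sections 1.4, 2.1, 2.2].

**(D1)** The space $V$ is separable. The set $V\cap C_c(\Omega)$ is dense in $V$, and in $L^1(\mu)$ for each Radon measure $\mu$. If $T\colon\mathbb R\to\mathbb R$ is $1$-Lipschitz with $T(0)=0$, then $T\circ v\in V$ and $\|T\circ v\|\le\|v\|$ for all $v\in V$.

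**(D2)** The capacity associated with $\mathcal E$ is countably subadditive and outer regular. A Borel set of positive capacity contains a compact set of positive capacity. We identify each $v\in V$ with a quasi-continuous Borel representative. Inequalities between elements of $V$ which hold a.e. then hold quasi-everywhere (q.e.). Each $\mu\in V_+^\star$ is a Radon measure which vanishes on sets of capacity zero, with $V\subset L^1(\mu)$ and $\langle\mu,v\rangle=\int v\,\mathrm d\mu$.

**(D3)** Each compact set $E$ has an equilibrium potential $u_E\in V$ with $u_E=1$ q.e. on $E$. The equilibrium measure $e_E:=\mathcal E(u_E,\cdot)\in V_+^\star$ is concentrated on $E$, and $e_E(E)=\|u_E\|^2=\|e_E\|^2=\operatorname{cap}E$.

Applying (D1) to $|u-v|$ gives

$$\mathcal E(u,v)\le0\ \text{ if }u\wedge v=0,\qquad \|u\wedge v\|^2+\|u\vee v\|^2\le\|u\|^2+\|v\|^2.\tag{3}$$

By (D1) and the compact embedding, *the lattice operations are weakly sequentially continuous on $V$.* We will use this without further comment.

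Assumption 2.1 holds in the following situations.

- Let $\Omega\subset\mathbb R^d$ be bounded and open, let $0<s\le1$, and let $V$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$. Points have capacity zero if $2s\le d$. If $2s>d$, then $V$ embeds compactly into the bounded continuous functions.
- Let $\Omega$ be the boundary of a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, and let $V=H^{1/2}(\Omega)$. Points have capacity zero.

The next lemma is standard, cf. Mignot [1976], Stollmann [1993].

**Lemma 2.2.** *Let $B\subset\Omega$ be a Borel set.*

(i) *A function $z\in V$ satisfies $z\le0$ q.e. on $B$ if and only if $\langle e_E,z\rangle\le0$ for all compact $E\subset B$. If all points have capacity zero and $\delta>0$ is given, it suffices to consider sets with $\operatorname{cap}E\le\delta$.*

(ii) *There is $\mu\in V_+^\star$ such that $\langle\mu,|z|\rangle=0$ holds if and only if $z=0$ q.e. on $B$.*

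(iii) *Let $z,g\in V_+$ satisfy $z=0$ q.e. on $\{g=0\}$. Then $z$ lies in the closure of the convex set $\{u\in[0,z]\mid u\le kg\text{ for some }k\in\mathbb N\}$.*

*Proof.* (i): If $B\cap\{z>0\}$ has positive capacity, it contains a compact set $E$ of positive capacity, and $\langle e_E,z\rangle>0$. If points have capacity zero, we can cover $E$ by finitely many closed balls of capacity at most $\delta$. One of them meets $E$ in a set of positive capacity. The converse follows from (D2).

(ii): Choose a dense sequence $\{e_k\}$ in $\{e_E\mid E\subset B\text{ compact}\}$, set $\mu:=\sum_k2^{-k}e_k/(1+\|e_k\|)$, and use (i).

(iii): The functions $z_k:=(z-kg)^+$ decrease to $0$ q.e., and $M:=\bigcup_k(z_k+V_+)$ is convex. If $0\notin\operatorname{cl}M$, there is $\mu\in V^\star$ with $\langle\mu,\cdot\rangle\ge1$ on $M$. Then $\mu\ge0$, and $\int z_k\,\mathrm d\mu\ge1$ contradicts dominated convergence. Hence, there are $v_j\in M$ with $v_j\to0$. The functions $(z-v_j)^+$ belong to the set in question and converge weakly to $z$. Mazur's lemma finishes the proof. ∎

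### The complementarity set

We define $\mathbb K$ by (1), fix $(\bar y,\bar\lambda)\in\mathbb K$, and set $\mathcal A:=\{\bar y=0\}$. The cone of weak stationarity is the closed subspace $\mathbb W:=W_1\times W_2$, where

$$\begin{aligned}W_1&:=\{\nu\in V^\star\mid\langle\nu,z\rangle=0\text{ for all }z\in V\text{ with }z=0\text{ q.e. on }\mathcal A\},\\ W_2&:=\{w\in V\mid\langle\bar\lambda,|w|\rangle=0\}.\end{aligned}$$

*Strict complementarity* means that every $w\in W_2$ vanishes q.e. on $\mathcal A$. Equivalently, the biactive set has capacity zero.

## 3 Weak sequential closure in the nonatomic regime

### 3.1 An auxiliary function

For $(\nu,w)\in V^\star\times V$, we define

$$\Gamma(\nu,w):=\sup_{z\in[-w^-,\,|w|]}\langle\nu,z\rangle,\qquad\Lambda(\nu,w):=\sup_{z\in[-|w|,\,|w|]}\langle\nu,z\rangle.$$

Both functions take values in $[0,+\infty]$, since order intervals in $V$ can be unbounded. We study the cone

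$$\mathbb S:=\{(\nu,w)\in\mathbb W\mid\Gamma(\nu,w)=0\}.$$

The condition $\Gamma(\nu,w)=0$ says that $\nu$ vanishes on $\{w<0\}$ and is nonpositive on $\{w>0\}$. These are the sign conditions of M-stationarity, cf. Wachsmuth [2016].

**Lemma 3.1.** *Let $(\nu,w)\in V^\star\times V$.*

(i) *We have $\Gamma(\nu,w)\le\Lambda(\nu,w)\le2\,\Gamma(\nu,w)+\|\nu\|\,\|w\|$.*

(ii) *Let $\nu\in W_1$, $\Gamma(\nu,w)<+\infty$, and $t\ge0$. If $z\in V$ satisfies $-tw^-\le z\le t|w|$ q.e. on $\mathcal A$, then $\langle\nu,z\rangle\le t\,\Gamma(\nu,w)$.*

(iii) *If $\nu=r\mu$ with $\mu\in V_+^\star$ and a bounded Borel function $r$, then*

$$\Gamma(\nu,w)=\int\big(w^-|r|+w^+r^+\big)\,\mathrm d\mu,\qquad\Lambda(\nu,w)=\int|w|\,|r|\,\mathrm d\mu.$$

*Proof.* For (i), note that $|z|\le|w|$ implies $(z+w^+)/2\in[-w^-,|w|]$. For (ii), replace $z$ by $(z\wedge t|w|)\vee(-tw^-)$, which agrees with $z$ q.e. on $\mathcal A$. In (iii), the inequalities "$\le$" follow by maximizing pointwise. For "$\ge$", approximate the pointwise maximizer in $L^1(\mu)$ by elements of $V\cap C_c(\Omega)$. Truncating these to the respective order interval does not increase the error. ∎

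The next lemma shows that, asymptotically, truncation does not increase the norm of a weak null sequence.

**Lemma 3.2.** *Let $a_1,\dots,a_m\in V_+$ satisfy $a_i\wedge a_j=0$ for $i\ne j$, let $\rho_i,s_i\in\{-1,1\}$, and let $h_n\rightharpoonup0$ in $V$. Then*

$$v_n:=\sum_{i=1}^ms_i\big((\rho_ih_n)^+\wedge a_i\big)$$

*satisfies $v_n\rightharpoonup0$ and $\|v_n\|^2\le\|h_n\|^2+o(1)$.*

*Proof.* We have $v_{i,n}:=(\rho_ih_n)^+\wedge a_i\rightharpoonup0$. For $i\ne j$, the nonnegative functions $v_{i,n}$ and $a_i-v_{i,n}$ are both disjoint from $v_{j,n}$. Thus, (3) gives

$$\mathcal E(a_i,v_{j,n})\le\mathcal E(v_{i,n},v_{j,n})\le0,$$

and the left-hand side tends to zero. Up to $o(1)$, the number $\|v_n\|^2$ is therefore independent of the signs $s_i$, and we may assume $s_i=\rho_i$.

Then $v_n=(h_n\wedge b)\vee(-a)$, where $b:=\sum_{\rho_i=1}a_i$ and $a:=\sum_{\rho_i=-1}a_i$. From (3) and $h_n\v e b\rightharpoonup b$, we obtain

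$$\|h_n\wedge b\|^2\le\|h_n\|^2+\|b\|^2-\|h_n\vee b\|^2\le\|h_n\|^2+o(1).$$

The same argument, applied to $-(h_n\wedge b)$ and $a$, completes the proof. ∎

**Lemma 3.3.** *If $(\nu_n,w_n)\rightharpoonup(\nu,w)$ in $V^\star\times V$, then*

$$\Gamma(\nu,w)\le\liminf_{n\to\infty}\Big(\Gamma(\nu_n,w_n)+\|\nu_n-\nu\|\,\|w_n-w\|\Big).$$

*Proof.* Fix $z\in[-w^-,|w|]$. We write $z=a_1+a_2-a_3$ with the pairwise disjoint functions

$$a_1:=z^+\wedge w^+,\qquad a_2:=z^+\wedge w^-,\qquad a_3:=z^-\le w^-.$$

With $h_n:=w_n-w$, we define

$$z_n:=(a_1-h_n^-)^++(a_2-h_n^+)^+-(a_3-h_n^+)^+.$$

Since $(w^+-h_n^-)^+\le w_n^+$ and $(w^--h_n^+)^+\le w_n^-$, we have $z_n\in[-w_n^-,|w_n|]$. Moreover,

$$z-z_n=(h_n^-\wedge a_1)+(h_n^+\wedge a_2)-(h_n^+\wedge a_3).$$

Lemma 3.2 yields $z_n\rightharpoonup z$ and $\|z-z_n\|\le\|h_n\|+o(1)$. Consequently,

$$\begin{aligned}\langle\nu,z\rangle&=\langle\nu_n,z_n\rangle+\langle\nu_n-\nu,z-z_n\rangle+o(1)\\&\le\Gamma(\nu_n,w_n)+\|\nu_n-\nu\|\,\|w_n-w\|+o(1).\end{aligned}$$

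It remains to take the limit inferior and then the supremum over $z$. ∎

### 3.2 Characterization of the weak sequential closure

The following condition plays the role that the absence of atoms plays in Lebesgue spaces.

**Assumption 3.4.** *Every point of $\Omega$ has capacity zero.*

We fix a sequence $\{\varphi_i\}_{i\ge1}\subset V\cap C_c(\Omega)$ with dense span in $V$ such that $\|\varphi_i\|\le1$ and $\sup|\varphi_i|\le1$. For $\eta\in V^\star$ and $v\in V$, we set

$$\|\eta\|_0^2:=\sum_{i\ge1}2^{-i}\langle\eta,\varphi_i\rangle^2,\qquad\|v\|_0:=\|\mathcal E(v,\cdot)\|_0.$$

A bounded sequence converges weakly to zero if and only if it converges to zero w.r.t. $\|\cdot\|_0$.

First, we reduce a general functional $\nu$ to finitely many measures. This step does not require Assumption 3.4.

**Lemma 3.5.** *Let $(\nu,w)\in\mathbb W$ satisfy $0<\gamma:=\Gamma(\nu,w)<+\infty$. Then $\nu$ is a norm limit of functionals*

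$$\nu_0+\sum_{k=1}^m\varepsilon_k\mu_k\tag{4}$$

*with the following properties. We have $(\nu_0,w)\in\mathbb S$ and $\varepsilon_k\in\{-1,1\}$. Each $\mu_k\in V_+^\star$ is concentrated on a compact set $F_k\subset\mathcal A\cap\{|w|\le c_k\}$, where $c_k>0$, and $\sum_kc_k\,\mu_k(F_k)\le\gamma$.*

*Proof.* The set $D_0:=\{\nu_0\in W_1\mid\Gamma(\nu_0,w)=0\}$ is a convex cone. Let $D_1$ be the convex hull of $0$ and of all functionals

$$\pm\frac{\gamma\,e_F}{c\operatorname{cap}F},\qquad c>0,\quad F\subset\mathcal A\cap\{|w|\le c\}\text{ compact},\quad\operatorname{cap}F>0.$$

It suffices to show $\nu\in\operatorname{cl}(D_0+D_1)$. Otherwise, there are $z\in V$ and $t\ge0$ with

$$\langle\nu,z\rangle>t\gamma=\sup\{\langle\eta,z\rangle\mid\eta\in D_0+D_1\}.\tag{5}$$

The cone $D_0$ contains $-e_E$ for every compact $E\subset\mathcal A\cap\{w\ge0\}$. By Lemma 2.2 (i), we have $z\ge0$ q.e. on $\mathcal A\cap\{w\ge0\}$.

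We claim that $|z|\le t|w|$ q.e. on $\mathcal A$. If not, there are a rational $c>0$ and a sign $\varepsilon$ such that $\mathcal A\cap\{|w|\le c\}\cap\{\varepsilon z>tc\}$ has positive capacity. For a compact subset $F$ of positive capacity, the element $\varepsilon\gamma e_F/(c\operatorname{cap}F)$ of $D_1$ takes a value larger than $t\gamma$ at $z$. This contradicts (5).

Thus, $-tw^-\le z\le t|w|$ holds q.e. on $\mathcal A$. Lemma 3.1 (ii) gives $\langle\nu,z\rangle\le t\gamma$, which again contradicts (5). ∎

Next, we move the measures $\mu_k$ onto small holes on which $w$ is pushed to zero.

**Lemma 3.6.** *Let Assumption 3.4 hold and let $w\in V$. For $k=1,\dots,m$, let $\varepsilon_k\in\{-1,1\}$, let $c_k>0$, and let $\mu_k\in V_+^\star$ be concentrated on a compact set $F_k\subset\{|w|\le c_k\}$. We set*

$$\eta:=\sum_k\varepsilon_k\mu_k,\qquad\gamma:=\sum_kc_k\,\mu_k(F_k).$$

*Then there are $(\eta_n,w_n)\rightharpoonup(\eta,w)$ with the following properties:*

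(a) *$w_n^+\le w^+$ and $w_n^-\le w^-$;*

(b) *$\eta_n$ is the difference of two elements of $V_+^\star$ which are concentrated on $\{w_n=0\}\cap\bigcup_kF_k$;*

(c) *$\limsup_{n\to\infty}\big(\|\eta_n-\eta\|^2+\|w_n-w\|^2\big)\le2\gamma$.*

*Proof.* *Step 1: Choice of the holes.* Fix $n\in\mathbb N$. By Lemma 2.2 (i) and the bipolar theorem, $\mu_k$ belongs to the closed convex cone generated by the measures $e_E$ with $E\subset F_k$ compact and $\operatorname{cap}E\le1/n$. We choose a finite positive combination $\mu_{k,n}$ of such measures with $\|\mu_{k,n}-\mu_k\|\le1/n$.

We enumerate the terms of all these combinations by one index $j$. If the $j$-th term stems from $\mu_{k,n}$, we put $b_j:=c_k$ and $\sigma_j:=\varepsilon_k$, and we write the term as $\alpha_jb_je_{E_j}$ with $\alpha_j>0$. We abbreviate $e_j:=e_{E_j}$ and $u_j:=u_{E_j}$. As $n\to\infty$, we have

$$\bar\mu_n:=\sum_j\alpha_jb_je_j\to\mu:=\sum_k\mu_k,\qquad\bar\eta_n:=\sum_j\alpha_j\sigma_jb_je_j\to\eta$$

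in $V^\star$, as well as

$$\gamma_n:=\sum_j\alpha_jb_j^2\operatorname{cap}E_j=\sum_kc_k\langle\mu_{k,n},u_{F_k}\rangle\to\gamma.$$

*Step 2: Sampling.* Let $\xi_j$ be independent Poisson variables with means $\alpha_j$, and let $\mathbf E$ denote the expectation. We define the random elements

$$\hat\mu_n:=\sum_j\xi_jb_je_j,\qquad\hat\eta_n:=\sum_j\xi_j\sigma_jb_je_j,\qquad h_n:=\sum_j(\xi_j-\alpha_j)\,b_ju_j.$$

The variance of $\xi_j$ is $\alpha_j$. By (D3), we have $\|e_j\|^2=\operatorname{cap}E_j$ and $\|e_j\|_0\le\operatorname{cap}E_j\le1/n$. Independence gives

$$\mathbf E\|h_n\|^2=\mathbf E\|\hat\eta_n-\bar\eta_n\|^2=\gamma_n,\qquad\mathbf E\|h_n\|_0^2=\mathbf E\|\hat\eta_n-\bar\eta_n\|_0^2\le\gamma_n/n.\tag{6}$$

A Poisson variable $\xi$ with mean $\alpha$ satisfies $\mathbf E[\xi f(\xi)]=\alpha\,\mathbf E f(\xi+1)$ for all $f\ge0$. Increasing $\xi_j$ by one replaces $h_n$ by $h_n+b_ju_j$, and $|w|\le b_j=b_ju_j$ holds q.e. on $E_j$. Therefore,

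$$\mathbf E\big\langle\hat\mu_n,(|w|-h_n)^+\big\rangle=\sum_j\alpha_jb_j\,\mathbf E\big\langle e_j,(|w|-b_ju_j-h_n)^+\big\rangle\le\mathbf E\langle\bar\mu_n,|h_n|\rangle.\tag{7}$$

We show that the right-hand side tends to zero. For each $\delta>0$, there is $C_\delta$ with

$$\langle\mu,|v|\rangle\le\delta\|v\|+C_\delta\|v\|_0\qquad\forall v\in V.$$

Indeed, otherwise there would be unit vectors $v_i\rightharpoonup0$ with $\langle\mu,|v_i|\rangle\ge\delta$, although $|v_i|\rightharpoonup0$. By (6),

$$\mathbf E\langle\bar\mu_n,|h_n|\rangle\le\big(\|\bar\mu_n-\mu\|+\delta\big)\sqrt{\gamma_n}+C_\delta\sqrt{\gamma_n/n}.$$

Letting $n\to\infty$ and then $\delta\searrow0$ proves the claim.

Now, consider the nonnegative random variables

$$\begin{aligned}R_n&:=\|h_n\|^2+\|\hat\eta_n-\bar\eta_n\|^2,\\ Q_n&:=\|h_n\|_0^2+\|\hat\eta_n-\bar\eta_n\|_0^2+\big\langle\hat\mu_n,(|w|-h_n)^+\big\rangle.\end{aligned}$$

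By (6) and (7), we have $\mathbf ER_n=2\gamma_n$ and $\mathbf EQ_n\le\delta_n^2$ for some positive null sequence $\{\delta_n\}$. For each $n$, we fix an outcome with $R_n+Q_n/\delta_n\le2\gamma_n+\delta_n$. From now on, all objects are deterministic, and

$$h_n\rightharpoonup0,\qquad\hat\eta_n\rightharpoonup\eta,\qquad\big\langle\hat\mu_n,(|w|-h_n)^+\big\rangle\to0,\qquad\limsup_{n\to\infty}R_n\le2\gamma.\tag{8}$$

*Step 3: Exact complementarity.* Let $r_n\in V$ minimize the continuous, convex, and coercive function

$$r\mapsto\tfrac12\|r\|^2+\big\langle\hat\mu_n,(|w|-h_n-r)^+\big\rangle.$$

Comparing with $r=0$ and using (8), we find $r_n\to0$. We set $g_n:=h_n+r_n$ and $G_n:=\{|w|>g_n\}$. For $v\in V$, the one-sided derivative at $r_n$ in the direction $|v|$ is nonnegative. By dominated convergence, this means

$$\int_{G_n}|v|\,\mathrm d\hat\mu_n\le\mathcal E(r_n,|v|)\le\|r_n\|\,\|v\|.$$

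Since $|\hat\eta_n|\le\hat\mu_n$, the restriction of $\hat\eta_n$ to $G_n$ has norm at most $\|r_n\|$. We define

$$\eta_n:=\chi_{\Omega\setminus G_n}\,\hat\eta_n,\qquad w_n:=(w^+-g_n^+)^+-(w^--g_n^+)^+.$$

Property (a) is clear. Property (b) holds because $|w_n|=(|w|-g_n^+)^+$ vanishes q.e. outside $G_n$. Finally, we have $\|\eta_n-\hat\eta_n\|\to0$ and

$$w-w_n=(g_n^+\wedge w^+)-(g_n^+\wedge w^-).$$

Lemma 3.2 gives $w_n\rightharpoonup w$ and $\|w_n-w\|^2\le\|h_n\|^2+o(1)$. Together with (8), this yields $\eta_n\rightharpoonup\eta$ and (c). ∎

**Theorem 3.7.** *Let Assumption 3.4 hold. Then*

$$\operatorname{cl}_w^{\rm seq}\mathbb S=\{(\nu,w)\in\mathbb W\mid\Gamma(\nu,w)<+\infty\}=\{(\nu,w)\in\mathbb W\mid\Lambda(\nu,w)<+\infty\}.$$

*Each element $(\nu,w)$ of this set is the weak limit of a sequence $\{(\nu_n,w_n)\}\subset\mathbb S$ with*

$$\|\nu_n-\nu\|^2+\|w_n-w\|^2\to2\,\Gamma(\nu,w).\tag{9}$$

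*Proof.* The second equality follows from Lemma 3.1 (i).

"$\subset$": The subspace $\mathbb W$ is weakly closed, and weakly convergent sequences are bounded. Hence, this inclusion follows from Lemma 3.3.

"$\supset$": Let $(\nu,w)\in\mathbb W$ with $\gamma:=\Gamma(\nu,w)<+\infty$ be given. For $\gamma=0$, we use a constant sequence. Let $\gamma>0$.

Consider a functional $\nu_0+\eta$ of the form (4), and let $(\eta_n,w_n)$ be given by Lemma 3.6. Properties (a) and (b) imply $(\nu_0+\eta_n,w_n)\in\mathbb W$. By (b), $\eta_n$ vanishes on $[-w_n^-,|w_n|]$. By (a), this interval is contained in $[-w^-,|w|]$. Thus,

$$\Gamma(\nu_0+\eta_n,w_n)\le\Gamma(\nu_0,w)=0,$$

i.e., $(\nu_0+\eta_n,w_n)\in\mathbb S$.

By Lemma 3.5, there are functionals $\nu^{(i)}\to\nu$ of the form (4). For each $i$, the above construction provides $(\nu_i,w_i)\in\mathbb S$ with

$$\|\nu_i-\nu^{(i)}\|^2+\|w_i-w\|^2\le2\gamma+1/i,\qquad\|\nu_i-\nu^{(i)}\|_0+\|w_i-w\|_0\le1/i.$$

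This sequence converges weakly to $(\nu,w)$, and the limit superior in (9) is at most $2\gamma$. The limit inferior is at least $2\gamma$ by Lemma 3.3. ∎

### 3.3 Closedness of the weak sequential closure

**Theorem 3.8.** *Let Assumption 3.4 hold. Then $\operatorname{cl}\operatorname{cl}_w^{\rm seq}\mathbb S=\mathbb W$. Under strict complementarity, we have $\mathbb S=\mathbb W$. Otherwise, $\operatorname{cl}_w^{\rm seq}\mathbb S$ is of first category in $\mathbb W$, and it is neither closed nor convex.*

*Proof.* By Lemma 2.2 (i) and the Hahn–Banach theorem, the span of the measures $e_E$ with compact $E\subset\mathcal A$ is dense in $W_1$. On this span, $\Lambda(\cdot,w)$ is finite for each $w$. Thus, the first assertion follows from Theorem 3.7. Under strict complementarity and for $w\in W_2$, all elements of $[-w^-,|w|]$ vanish q.e. on $\mathcal A$. This gives $\mathbb S=\mathbb W$.

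Now, assume that strict complementarity fails. The set $\operatorname{cl}_w^{\rm seq}\mathbb S$ is the union of the sets

$$\mathbb F_k:=\{(\nu,w)\in\mathbb W\mid\Gamma(\nu,w)\le k\},\qquad k\in\mathbb N,$$

which are closed by Lemma 3.3. Suppose that some $\mathbb F_k$ has an interior point $(\nu,w)$ relative to $\mathbb W$. The functions vanishing q.e. on $\mathcal A$ form a proper subspace of $W_2$, so we may assume that $w$ is not one of them. By Lemma 3.1 (i), the extended-valued seminorm $\Lambda(\cdot,w)$ is bounded on a ball in $W_1$. Hence, there is $C>0$ with

$$\Lambda(\eta,w)\le C\,\|\eta\|\qquad\forall\eta\in W_1.\tag{10}$$

Choose a compact set $F\subset\mathcal A\cap\{w\ne0\}$ of positive capacity. By Assumption 3.4, the measure $e_F$ is nonatomic. Therefore, there are Borel functions $r_n$ with values in $\{-1,1\}$ which converge weakly-$\star$ to zero in $L^\infty(e_F)$, see, e.g., [Mehlitz and Wachsmuth, 2017, Lemma 3.7]. Whenever $v_n\rightharpoonup v$ in $V$, we have

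$$|\langle r_ne_F,v_n\rangle|\le\langle e_F,|v_n-v|\rangle+\Big|\int r_nv\,\mathrm de_F\Big|\to0.$$

The same holds along subsequences, so $\|r_ne_F\|\to0$. However, Lemma 3.1 (iii) gives $\Lambda(r_ne_F,w)=\langle e_F,|w|\rangle>0$ for all $n$. This contradicts (10).

Thus, $\operatorname{cl}_w^{\rm seq}\mathbb S$ is of first category. By Baire's theorem, it misses some $(\nu,w)\in\mathbb W$. Being dense, it is not closed. It is not convex since it contains $(2\nu,0)$ and $(0,2w)$. ∎

## 4 Weak sequential closure in the atomic regime

If weak convergence implies uniform convergence, no convexification takes place. For $H_0^1$ on an interval, this is known, see the references in the introduction.

**Assumption 4.1.** *The space $V$ embeds compactly into the bounded continuous functions on $\Omega$.*

**Lemma 4.2.** *Let Assumption 4.1 hold. Then $\Gamma$ is weakly sequentially lower semicontinuous. In particular, $\operatorname{cl}_w^{\rm seq}\mathbb S=\mathbb S$.*

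*Proof.* Let $(\nu_n,w_n)\rightharpoonup(\nu,w)$, $z\in[-w^-,|w|]$, and $\delta>0$ be given. We set $z_\delta:=(z^+-\delta)^+-(z^--\delta)^+$. As soon as $\sup|w_n-w|\le\delta$, we have $z_\delta\in[-w_n^-,|w_n|]$. Hence, $\langle\nu,z_\delta\rangle\le\liminf_n\Gamma(\nu_n,w_n)$. By (D1), $z_\delta\rightharpoonup z$ as $\delta\searrow0$, and the claim follows. ∎

## 5 Variational objects associated with the complementarity set

For $(y,\lambda)\in\mathbb K$, the critical cone is

$$\mathcal K(y,\lambda):=\{z\in V\mid z\ge0\text{ q.e. on }\{y=0\},\ \langle\lambda,z\rangle=0\}.$$

It is closed and convex by Lemma 2.2 (i). Since $\lambda$ is concentrated on $\{y=0\}$, each $z\in\mathcal K(y,\lambda)$ satisfies $\langle\lambda,|z|\rangle=0$.

The following formula is a known consequence of the polyhedricity proved in Mignot [1976], cf. Wachsmuth [2016]. We include the short proof.

**Lemma 5.1.** *For $(y,\lambda)\in\mathbb K$, we have $\widehat{\mathcal N}_{\mathbb K}(y,\lambda)=\mathcal K(y,\lambda)^\circ\times\mathcal K(y,\lambda)$.*

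*Proof.* We write $\mathcal K:=\mathcal K(y,\lambda)$. By Lemma 2.2 (iii), applied to $z^-$, the set

$$\mathcal K_0:=\{z\in\mathcal K\mid z\ge-ky\text{ for some }k\in\mathbb N\}$$

is dense in $\mathcal K$.

"$\subset$": Let $z\in\mathcal K_0$ and let $E\subset\{y=0\}$ be compact. For small $t>0$, the points $(y+tz,\lambda)$, $(y,\lambda-te_E)$, and $(y,(1\pm t)\lambda)$ belong to $\mathbb K$. Thus, every Fréchet normal $(\nu,w)$ satisfies $\nu\in\mathcal K^\circ$ and $w\in\mathcal K$.

"$\supset$": Let $(y_n-y,\lambda_n-\lambda)/t_n\rightharpoonup(v,\xi)$ with $(y_n,\lambda_n)\in\mathbb K$ and $t_n\searrow0$. We have

$$-\langle\lambda,y_n\rangle-\langle\lambda_n,y\rangle=\langle\lambda_n-\lambda,y_n-y\rangle=O(t_n^2).$$

Both terms on the left are nonnegative, so each of them is $O(t_n^2)$. This gives $\langle\lambda,v\rangle=0$. Since $y_n-y\ge0$ q.e. on $\{y=0\}$, we obtain $v\in\mathcal K$. For $z\in\mathcal K_0$, we find

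$$\langle\lambda_n-\lambda,z\rangle=\langle\lambda_n,z\rangle\le-k\langle\lambda_n,y\rangle=O(t_n^2).$$

Hence, $(v,\xi)\in\mathcal K\times\mathcal K^\circ$, and polarization yields the claim. ∎

**Lemma 5.2.** *Let $\{(\nu_n,w_n)\}$ generate $(\nu,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)$. Then $(\nu,w)\in\mathbb W$, and $\Gamma(\nu_n,w_n)=0$ for all $n$.*

*Proof.* Let $(y_n,\lambda_n)\to(\bar y,\bar\lambda)$ be the associated points of $\mathbb K$. From $w_n\in\mathcal K(y_n,\lambda_n)$, we obtain $[-w_n^-,|w_n|]\subset\mathcal K(y_n,\lambda_n)$. Thus, $\Gamma(\nu_n,w_n)=0$. Passing to the limit in $\langle\lambda_n,|w_n|\rangle=0$ gives $w\in W_2$.

By Lemma 2.2 (iii), it remains to show $\langle\nu,z\rangle=0$ for $z\in[0,k\bar y]$. We set $a_n:=z-ky_n$. The function $z-a_n^+=z\wedge ky_n$ vanishes q.e. on $\{y_n=0\}$, so $\langle\nu_n,z-a_n^+\rangle=0$. The sequence $\{a_n\}$ converges in norm to a nonpositive limit, so $a_n^+\rightharpoonup0$. By (3), we get $\|a_n^+\|^2\le\mathcal E(a_n^+,a_n)\to0$. Hence, $\langle\nu,z\rangle=0$. ∎

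**Lemma 5.3.** *Each $(\nu,w)\in\mathbb S$ is a Fréchet normal to $\mathbb K$ at points arbitrarily close to $(\bar y,\bar\lambda)$.*

*Proof.* Let $\mu$ be given by Lemma 2.2 (ii) for $B:=\mathcal A\cap\{w=0\}$. Note that $\bar\lambda$ is concentrated on $B$. For each $t>0$, the point $(\bar y+tw^-,\bar\lambda-t\mu)$ belongs to $\mathbb K$, and its critical cone is

$$\mathcal C:=\{z\in V\mid z\ge0\text{ q.e. on }\mathcal A\cap\{w\ge0\},\ z=0\text{ q.e. on }B\}.$$

Clearly, $w\in\mathcal C$. Given $z\in\mathcal C$, we apply Lemma 2.2 (iii) to $z^+$ and $z^-$ with $g:=\bar y+|w|$. This yields $z_j\to z$ with $z_j\in[-z^-,z^+]$ and $|z_j|\le k_jg$. Consequently, $-k_jw^-\le z_j\le k_j|w|$ holds q.e. on $\mathcal A$, and Lemma 3.1 (ii) gives $\langle\nu,z_j\rangle\le0$. Thus, $\nu\in\mathcal C^\circ$, and Lemma 5.1 applies. ∎

We can now state the main result.

**Theorem 5.4.** *Let Assumption 2.1 hold and let $(\bar y,\bar\lambda)\in\mathbb K$.*

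(i) *We have $\mathcal N^S_{\mathbb K}(\bar y,\bar\lambda)=\mathbb S$ and $\mathcal N^C_{\mathbb K}(\bar y,\bar\lambda)=\mathbb W$. A limiting normal belongs to $\mathbb S$ as soon as one component of a generating sequence converges in norm.*

(ii) *If all points have capacity zero, then*

$$\mathcal N_{\mathbb K}(\bar y,\bar\lambda)=\operatorname{cl}_w^{\rm seq}\mathcal N^S_{\mathbb K}(\bar y,\bar\lambda)=\Big\{(\nu,w)\in\mathbb W\ \Big|\ \sup_{z\in V,\ |z|\le|w|}\langle\nu,z\rangle<+\infty\Big\}.$$

*For each element $(\nu,w)$ of this cone, we have*

$$\min\ \liminf_{n\to\infty}\big(\|\nu_n\|^2+\|w_n\|^2\big)=\|\nu\|^2+\|w\|^2+2\,\Gamma(\nu,w),\tag{11}$$

*where the minimum is taken over all generating sequences. Under strict complementarity, the cone equals $\mathbb W$. Otherwise, it is dense and of first category in $\mathbb W$, and it is neither closed nor convex.*

(iii) *Under Assumption 4.1, we have $\mathcal N_{\mathbb K}(\bar y,\bar\lambda)=\mathbb S$.*

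*Proof.* Let $\{(\nu_n,w_n)\}$ generate $(\nu,w)$. Lemmas 5.2 and 3.3 give

$$(\nu,w)\in\mathbb W,\qquad\Gamma(\nu,w)\le\liminf_{n\to\infty}\|\nu_n-\nu\|\,\|w_n-w\|<+\infty.\tag{12}$$

On the other hand, Lemma 5.3 shows that every weakly convergent sequence in $\mathbb S$ generates its limit.

(i): Constant sequences give $\mathbb S\subset\mathcal N^S_{\mathbb K}(\bar y,\bar\lambda)$. If one component of a generating sequence converges in norm, then (12) gives $\Gamma(\nu,w)=0$. The formula for the Clarke normal cone follows from (12), since $\mathbb S$ contains $W_1\times\{0\}$ and $\{0\}\times W_2$.

(ii): The formula for the cone follows from the two observations above and Theorem 3.7. Weak convergence implies

$$\|\nu_n\|^2+\|w_n\|^2=\|\nu\|^2+\|w\|^2+\|\nu_n-\nu\|^2+\|w_n-w\|^2+o(1).$$

Hence, (11) follows from (12) and (9). The remaining assertions are those of Theorem 3.8.

(iii): Combine (i) with Lemmas 5.2 and 4.2. ∎

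For the rest of the paper, let $\Omega\subset\mathbb R^d$ be bounded and open, and let $V=H_0^1(\Omega)$ carry the Dirichlet integral. For $(\nu,w)\in V^\star\times V$, the product $w\nu$ is the distribution $C_c^\infty(\Omega)\ni\varphi\mapsto\langle\nu,\varphi w\rangle$. We identify $\Lambda$ with its total variation by a commutator estimate of Friedrichs type, cf. DiPerna and Lions [1989].

**Lemma 5.5.** *We have*

$$\Lambda(\nu,w)=\sup\{\langle\nu,\varphi w\rangle\mid\varphi\in C_c^\infty(\Omega),\ |\varphi|\le1\}.$$

*Proof.* The inequality "$\ge$" is clear. For the converse, let $z\in V$ satisfy $|z|\le|w|$. If $\psi_k\in C_c^\infty(\Omega)$ converges to $z$, then $(z\wedge|\psi_k|)\vee(-|\psi_k|)\rightharpoonup z$. Hence, we may assume that $z$ has compact support in $\Omega$.

We extend $z$ and $w$ by zero. Let $f:=z/w$ on $\{w\ne0\}$ and $f:=0$ elsewhere. For a standard mollifier $\rho_\varepsilon$ and small $\varepsilon$, the function $\varphi_\varepsilon:=\rho_\varepsilon*f$ belongs to $C_c^\infty(\Omega)$ and satisfies $|\varphi_\varepsilon|\le1$. Moreover,

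$$w(x)\nabla\varphi_\varepsilon(x)=\nabla(\rho_\varepsilon*z)(x)+\int\nabla\rho_\varepsilon(h)\,\big(w(x)-w(x-h)\big)f(x-h)\,\mathrm dh.$$

The $L^2$-norm of the last term is at most $\|\nabla w\|_{L^2}\int|h|\,|\nabla\rho_\varepsilon(h)|\,\mathrm dh$, and this bound is independent of $\varepsilon$. Thus, $\varphi_\varepsilon w$ is bounded in $V$. It converges to $z$ in $L^2(\Omega)$, hence weakly in $V$. This gives $\langle\nu,\varphi_\varepsilon w\rangle\to\langle\nu,z\rangle$. ∎

Theorem 5.4 (ii), Lemma 5.5, and the Riesz representation theorem now yield formula (2).

**Theorem 5.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, let $V=H_0^1(\Omega)$, and let $(\bar y,\bar\lambda)\in\mathbb K$. Then*

$$\mathcal N_{\mathbb K}(\bar y,\bar\lambda)=\{(\nu,w)\in\mathbb W\mid w\nu\text{ is a finite signed measure on }\Omega\}.$$

This locates the limiting normal cone among the stationarity systems compared in Harder and Wachsmuth [2018b]. A pair $(\nu,w)\in\mathbb W$ is called C-stationary if $\langle\nu,\varphi w\rangle\le0$ for all nonnegative $\varphi\in W^{1,\infty}(\Omega)$.

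**Corollary 5.7.** *In the setting of Theorem 5.6, we have*

$$\{(\nu,w)\in\mathbb W\mid(\nu,w)\text{ is C-stationary}\}\subset\mathcal N_{\mathbb K}(\bar y,\bar\lambda)\subset\mathbb W.$$

*If strict complementarity fails, both inclusions are strict.*

*Proof.* Let $(\nu,w)$ be C-stationary and let $\varphi\in C_c^\infty(\Omega)$ satisfy $|\varphi|\le1$. Testing with $1+\varphi$ gives $\langle\nu,\varphi w\rangle\le-\langle\nu,w\rangle$. Hence, $w\nu$ is a finite measure.

If strict complementarity fails, there are a nonnegative $w\in W_2$ and a compact set $F\subset\mathcal A$ with $\langle e_F,w\rangle>0$. The pair $(e_F,w)$ is a limiting normal which is not C-stationary. The second inclusion is strict by Theorem 5.4 (ii). ∎

We close with two examples for $d\ge2$.

**Example 5.8.** Let $\Omega$ contain the closure of $Q:=(0,1)^d$, and let $(\bar y,\bar\lambda)=(0,0)$. Then $\mathbb W=H^{-1}(\Omega)\times H_0^1(\Omega)$. We choose $w\in C_c^\infty(\Omega)$ with $w=1$ on $Q$, and

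$$\nu:=\partial_1\big(\chi_Q\sin(1/x_1)\big)\in H^{-1}(\Omega).$$

Since $\sin(1/x_1)$ has infinite variation on $(0,1)$, the distribution $w\nu=\nu$ is not a finite measure. Thus, $(2\nu,0)$ and $(0,2w)$ are limiting normals at the origin, but their midpoint is not. ◊

**Example 5.9.** Let $S\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ be the solution operator of the obstacle problem, i.e., $y=S(f)$ if and only if $(y,f+\Delta y)\in\mathbb K$. Its graph is the image of $\mathbb K$ under the isomorphism $(y,\lambda)\mapsto(\lambda-\Delta y,y)$. Hence, its limiting coderivative at $\bar f:=\bar\lambda-\Delta\bar y$ is

$$D^\star S(\bar f)(g)=\{w\in H_0^1(\Omega)\mid(-\Delta w-g,w)\in\mathcal N_{\mathbb K}(\bar y,\bar\lambda)\}.$$

For $g\in L^2(\Omega)$, we have $w\,(-\Delta w-g)=-\frac12\Delta(w^2)+|\nabla w|^2-gw$, and the last two terms are integrable. By Theorem 5.6,

$$D^\star S(\bar f)(g)=\{w\in W_2\mid\Delta w+g\in W_1,\ \Delta(w^2)\text{ is a finite measure on }\Omega\}.\qquad\Diamond$$
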